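\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\fin}{\operatorname{end}}
\newcommand{\Cl}{\operatorname{Cl}}
\newcommand{\dev}{\operatorname{dev}}

\title{Near-Global Optimality of Homotopic Epigraph Lifting\\ via a Network That Computes Zero}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study inverse problems on a box, with a convex Lipschitz data term and a neural regularizer that has convex Lipschitz activations and weights of arbitrary sign. The homotopic difference-of-convex scheme H-DC solves such problems without a guarantee on the quality of its output. We show that one change of representation supplies a guarantee for all of them. Given the dimension $d$, a norm bound $\Lambda$ and an accuracy $\varepsilon$, we construct a ReLU network with three hidden layers and $O(d\log(d\Lambda/\varepsilon))$ neurons whose \emph{output is zero} on the box. Once it is added to a layerwise rescaled regularizer, H-DC ends \emph{within $\varepsilon$ of the global minimum, from every initialization}, on every problem obeying the norm bound. The penalty must start small and at most double between levels, and enough convex subproblems must be solved accurately enough. Their number is exponential in $d$, which we prove to be unavoidable. For local objectives on images, such as inpainting with a convolutional regularizer, we obtain error $\varepsilon$ per pixel with a number of subproblems per level that is \emph{independent of the image size}. For rational ReLU regularizers and quadratic data terms, polynomially many steps of H-DC on polynomial-size representations have the power of polynomial-size circuits, up to an exponentially small error. These guarantees follow from a theorem that makes the lifted variables of the added network run any prescribed search program. The constants are far from practical.
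\end{abstract}

\section{Introduction}

Reconstruction with a learned prior leads to the problem
\begin{equation}
\min_{x\in X}\ \{F(x):=D(x)+R(x)\},\qquad X=[0,1]^d,
\tag{P}\label{eq:P}
\end{equation}
where $D$ is a convex data term and $R$ is a trained network. The regularization parameter is absorbed into $D$. If the weights of $R$ have arbitrary signs, \eqref{eq:P} can have many poor local minima.

Lage, Wong and Ehrhardt~\cite{lage} relax every neuron to an epigraph inequality and charge a penalty $\rho$ for the slack. Their method, H-DC, increases $\rho$ in stages and applies the difference-of-convex algorithm (DCA) at each stage. They prove that the relaxation becomes exact at a finite penalty. That H-DC finds good minima is an experimental observation.

\paragraph{Function versus representation.}
Gradient descent and Gaussian smoothing depend only on the function $R$. As noted in~\cite{lage}, the lifted relaxation also depends on the network that computes it. This suggests a question: \emph{which regularizers have a representation on which H-DC reaches the global minimum, and at what cost?} We show that, up to any prescribed accuracy, all regularizers with convex Lipschitz activations have one. After rescaling the layers, it is enough to add a small network with zero output. The added network depends on the regularizer and the data only through a norm bound.

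\subsection{Related Work}

\paragraph{Learned regularizers and lifting.}
Input-convex networks~\cite{amos} make \eqref{eq:P} convex, and their epigraph lifting is exact without a penalty~\cite{ehrhardt}. Weakly convex regularizers~\cite{goujon} give global guarantees when the data term compensates for their negative curvature. Functional lifting~\cite{pock} solves nonconvex variational problems that are convex in the image gradient. DC formulations for unrestricted networks appear in~\cite{lage,dcembed}. We know of no earlier global guarantee for H-DC on unrestricted networks.

\paragraph{Homotopy and auxiliary neurons.}
Graduated nonconvexity goes back to~\cite{blake}. Its global analysis in~\cite{hazan} assumes that the smoothed objectives are locally strongly convex and that their minimizers stay close to each other. We make no such assumption. Adding one neuron can remove bad local minima from a training loss~\cite{liang}, although such constructions may only move them to infinity~\cite{sohl}. In network verification, the freedom to choose a representation is used in~\cite{baader} to make a relaxation nearly tight.

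\paragraph{Optimization methods as computers.}
The closest idea is that of Abbe and Sandon~\cite{abbe}, who design networks on which stochastic gradient descent emulates a given learning algorithm. The simplex method~\cite{disser}, $k$-means~\cite{roughgarden} and fixed-point homotopies~\cite{goldberg} can also carry out hard computations on designed instances. We borrow three standard tools: linear inequalities for Boolean gates (see~\cite{avis}), two registers that overwrite each other in turn~\cite{krentel,schaffer}, and the cutting of a planar instance into blocks~\cite{baker}.

\paragraph{Computing in the epigraph slack.}
A neuron that is never active still has a free nonnegative variable in the lifted problem. We use such variables to store a program, and DCA steps to execute it. The setting imposes four requirements. The program must leave $F$ unchanged. It must start correctly from any initialization. It must learn about an unknown real-valued problem through the convex subproblems alone. Finally, it must disappear as $\rho$ grows, without spoiling the solution it has found.

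\paragraph{Contributions.}
\begin{itemize}
\item We construct a network with zero output that makes H-DC $\varepsilon$-globally optimal on all normalized problems with a given dimension and norm bound, after exponentially many steps (Theorem~\ref{thm:global}). Continuation, an exponential number of steps and $\varepsilon>0$ are all necessary for this guarantee (Proposition~\ref{prop:limits}).
\item We obtain efficient guarantees in two settings. For local imaging objectives, the number of steps per level does not depend on the image size (Theorem~\ref{thm:local}). For rational ReLU regularizers with quadratic data terms, we characterize what polynomially many steps can achieve (Theorem~\ref{thm:complete}).
\item We derive these results from a simulation theorem that uses four DCA steps per step of the program and tolerates inexact subproblem solutions (Theorem~\ref{thm:sim}).
\end{itemize}

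\section{Epigraph Lifting with a Silent Network}

\subsection{Network inference problem}

We list the neurons in their order of evaluation and write a network as
\begin{equation}\label{eq:net}
\phi=Wz+Ux+U_0,\qquad z_j=\sigma_j(\phi_j),\qquad R(x)=V^\top z+V_0 .
\end{equation}
Here $W$ is strictly lower triangular, and each $\sigma_j$ is convex and $1$-Lipschitz. Other Lipschitz constants can be absorbed into the weights. The layered networks with input skip connections of~\cite{lage} are a special case. We write $z(x)$ and $\phi(x)$ for the forward pass.

The network is \emph{normalized} if $\|W\|_{1\to1}\le 1/8$ and $\|V\|_\infty\le1$. For $\Lambda\ge1$, problem~\eqref{eq:P} is \emph{$\Lambda$-bounded} if its network is normalized, $\|U\|_{1\to1}\le\Lambda$, and $D$ is convex and $\Lambda$-Lipschitz on $X$. All Lipschitz constants in $x$ refer to the $\ell_1$ norm. The width, the depth, the biases and the signs of the weights are unrestricted.

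\begin{remark}[Normalization]
Every network can be normalized. Multiply $\phi_j$ and $z_j$ by a factor $\lambda_j>0$, replace $\sigma_j$ by $\lambda_j\sigma_j(\cdot/\lambda_j)$, and choose the factors large enough, from the last neuron to the first. This does not change $R$, and it preserves ReLU activations. For a layered network, the factors can be constant on each layer. The rescaling then amounts to using layerwise penalties in fixed proportions, which the lifting of~\cite{lage} allows.
\end{remark}

A \emph{silent network} $Z$ is a ReLU network with three hidden layers and input skip connections such that $Z(x)=0$ for all $x\in X$. We write $R+Z$ for the two networks placed side by side, with a common input and added outputs. Replacing $R$ by $R+Z$ does not change~\eqref{eq:P}. We do not normalize $Z$.

\subsection{Lifting and runs of H-DC}

The lifting of~\cite{lage} minimizes $D(x)+V^\top z+V_0+\rho S$ over the convex set
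\[
\mathcal C=\{(x,z):x\in X,\ z\ge\sigma(\phi)\},\qquad\text{where } S=\one^\top(z-\sigma(\phi))
\]
is the \emph{slack}. The lifting is \emph{exact} at $\rho$ if minimizing over $z$ gives $F(x)$ for every $x$. By \cite[Proposition~1]{lage}, this holds for all $\rho\ge\bar\rho$, where $\bar\rho$ is bounded by products of layer norms.

A \emph{DCA step}~\cite{dca} at level $\rho$ starts from a point $(\bar x,\bar z)$ with pre-activations $\bar\phi$. It chooses \emph{slopes} $\xi_j\in\partial\sigma_j(\bar\phi_j)$ and minimizes the convex function
\begin{equation}\label{eq:sub}
E(x,z)=D(x)+V^\top z+V_0+\rho\sum_j\bigl(z_j-\sigma_j(\bar\phi_j)-\xi_j(\phi_j-\bar\phi_j)\bigr)
\end{equation}
over $\mathcal C$. At the kink of a ReLU the slope must be $0$ or $1$. All other ties may be broken arbitrarily. The step has \emph{error} $\nu_i$ if it returns a point of $\mathcal C$ whose value is within $\nu_i$ of the infimum.

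A \emph{$(T,\nu)$-run} of H-DC is a sequence of DCA steps, each starting from the result of the previous one, with the following properties.
\begin{enumerate}
\item The starting point is arbitrary.
\item The levels $\rho_1<\rho_2<\cdots$ are finitely many and satisfy $\rho_1\le8$ and $\rho_{k+1}\le2\rho_k$. The last level is at least $16$.
\item At least $T$ steps are taken at each level, and the errors of all steps sum to at most $\nu$.
\end{enumerate}
This is Algorithm~1 of~\cite{lage} without its early stopping test. The last level may be arbitrarily large, and in particular it may be the exactness threshold of $R+Z$. For the networks below, every subproblem with $\rho\ge4$ is bounded from below, so runs exist whenever $\rho_1\ge4$.

\subsection{Theoretical guarantees}

Throughout, $\Lambda\ge1$ and $0<\varepsilon\le1/2$, and the constants in $O(\cdot)$ are absolute.

\begin{theorem}[One silent network for all problems]\label{thm:global}
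Let $\Theta=d\Lambda/\varepsilon$. There are a silent network $Z$ with $O(d\log\Theta)$ neurons and numbers $T$ and $\nu>0$, depending only on $d$, $\Lambda$ and $\varepsilon$, with the following property. For every $\Lambda$-bounded problem, every $(T,\nu)$-run of H-DC on $R+Z$ ends at a point $x$ with
\[
F(x)\le\min_XF+\varepsilon .
\]
The weights of $Z$, $T$ and $1/\nu$ are at most $\Theta^{O(d)}$ in absolute value.
\end{theorem}

The same $Z$ serves every trained network and every data term within the norm bound. Its size does not depend on the number of neurons of $R$.

Imaging problems have more structure. Let the $d$ coordinates be the pixels of a square image. We call the problem \emph{$\ell$-local} if $D$ is a sum of terms such that each term, and each $\phi_j(x)$, depends only on the pixels in one $\ell\times\ell$ window.

\begin{theorem}[Local objectives]\label{thm:local}
There is a number $T=\exp\bigl(O((\ell\Lambda/\varepsilon)^2\log(\Lambda/\varepsilon))\bigr)$, independent of $d$, with the following property. For each image size $d$ there are a silent network $Z$ with $O(d\log(\ell\Lambda/\varepsilon))$ neurons and a number $\nu>0$ such that, for every $\ell$-local $\Lambda$-bounded problem, every $(T,\nu)$-run on $R+Z$ ends at a point $x$ with
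\[
F(x)\le\min_XF+\varepsilon d .
\]
The weights of $Z$ and $1/\nu$ are at most $(dT)^{O(1)}$ in absolute value.
\end{theorem}

A fixed convolutional regularizer, combined with denoising, inpainting or a blur of bounded support, has $\ell$ and $\Lambda$ independent of $d$ when the data are bounded. The exactness threshold of $R+Z$ is then polynomial in $d$. For fixed $\varepsilon$, a doubling schedule therefore reaches error $\varepsilon$ per pixel with $O(\log d)$ convex programs, each solved to inverse polynomial accuracy. This holds for every inpainting mask.

The next result describes all that can be done in polynomially many steps.

\begin{theorem}[Completeness]\label{thm:complete}
Let $R$ be a normalized ReLU network, and let $\mathcal D$ be a set of convex quadratics that vanish at $0$. Assume that $R$ and each $D\in\mathcal D$ are rational with encoding length at most $k$.
\begin{enumerate}
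\item Suppose that a Boolean circuit of size at most $k$ maps the coefficients of each $D\in\mathcal D$, in lowest terms, to a rational point $x_D\in X$. Then there are a silent network $Z$ of encoding length $k^{O(1)}$, a number $T=k^{O(1)}$ and a number $\nu=2^{-k^{O(1)}}$ such that, for each $D\in\mathcal D$, every $(T,\nu)$-run on $R+Z$ ends with $F(x)\le F(x_D)+2^{-k}$.
\item Conversely, fix a rational ReLU network, a schedule and a starting point, each of encoding length at most $k$, for which the subproblems are bounded from below. Then $k$ exact steps per level can be computed from $D$ in time $k^{O(1)}$.
\end{enumerate}
\end{theorem}

In part~1, a doubling schedule reaches the exactness threshold in $k^{O(1)}$ levels. So, up to an exponentially small error, a family of these problems is solved by polynomially many steps of H-DC on some polynomial-size representation if and only if it is solved by polynomial-size circuits.

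\subsection{Limits of any representation}

Three features of Theorem~\ref{thm:global} cannot be removed by a better choice of network. In parts~2 and~3 below, the network, the starting point and the level of each step are arbitrary but fixed, and we assume that the subproblems have minimizers.

\begin{proposition}\label{prop:limits}
\leavevmode
\begin{enumerate}
\item \textbf{Continuation is needed.} At any level where the lifting is exact, the forward pass at a local minimizer of $F$ solves its own subproblem~\eqref{eq:sub}.
\item \textbf{Exponentially many steps are needed.} Let the network compute $R(x)=-\sum_i|x_i-\frac12|$ on $X$, and let there be fewer than $2^d$ steps in total. For some convex $1$-Lipschitz $D$, some sequence of exact steps ends with $F(x)\ge\min_XF+\frac12$.
\item \textbf{Positive error is needed.} Let $d=2$, and let a ReLU network compute $R(x)=\min\{x_2,\|x-(\frac12,\frac12)\|_1\}$ on $X$. For any finite number of steps there is $y\in X$ such that, for $D(x)=\frac12\|x-y\|_2^2$, some sequence of exact steps does not end at a global minimizer.
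\end{enumerate}
\end{proposition}

All proofs are in the supplementary material.

\section{Programming the Homotopy}

\subsection{Controllers}

A \emph{controller} is a program that asks approximate comparison questions about $F$. It runs for $n\ge1$ rounds and asks $q$ questions per round. Its states $c_k\in\{0,1\}^m$ and the answers $\beta_k\in\{0,1\}^q$ satisfy
\[
c_0=0,\qquad\beta_0=0,\qquad c_k=\tau(c_{k-1},\beta_{k-1}),
\]
where $\tau$ is a circuit of negations and two-input AND gates. The state contains a binary counter, read by a linear map $\kappa$ with $\kappa(c_k)=k$. It also contains a bit $\fin(c_k)$ that equals $1$ exactly when $k=n$.

Linear maps $p,e_j:\R^m\to\R^d$ and $g_j:\R^m\to\R$, for $1\le j\le q$, read from the state a point, $q$ directions and $q$ thresholds. Whatever the answers, we require $p(c_k)+\sum_j[-1,1]\,e_j(c_k)\subseteq X$. The \emph{output} is $p(c_n)$.

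Question $j$ asks whether $F(p+e_j)-F(p)\le g_j$. To quantify the accuracy of its answer, put
\[
\Delta^2_ef(p)=f(p+e)-2f(p)+f(p-e),\qquad
\omega(p,e)=\Delta_e^2D(p)+\|\Delta_e^2z(p)\|_1,
\]
where $z(\cdot)$ is the forward pass of $R$. An answer is \emph{$\delta$-valid} if
\begin{equation}\label{eq:valid}
\begin{aligned}
\text{answer }1&\ \Longrightarrow\ F(p+e_j)-F(p)\le g_j+40\,\omega(p,e_j)+\delta,\\
\text{answer }0&\ \Longrightarrow\ F(p+e_j)-F(p)\ge g_j-40\,\omega(p,e_j)-\delta .
\end{aligned}
\end{equation}
Question $j$ is \emph{isolated} if $D$ is a sum of terms such that no term, and no $\phi_i(x)$, depends both on a coordinate in the support of $e_j$ and on a coordinate in the support of another $e_{j'}$. This is automatic if $q=1$.

The \emph{size} $N$ of the controller is $d+m+q$ plus the number of its AND gates and nonzero coefficients. Let $H\ge2$ be a power of two that bounds $N$, $n$, $2^{\operatorname{depth}(\tau)}$, $\Lambda$, $1/\delta$ and the absolute values of the coefficients of $\kappa,p,e_j,g_j$.

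\begin{theorem}[Simulation]\label{thm:sim}
For every controller, $\Lambda\ge1$ and $\delta>0$, there are a silent network $Z$ with $O(N)$ neurons and weights bounded by $H^{O(1)}$, and a number $\nu=H^{-O(1)}$, with the following property. For every $\Lambda$-bounded problem and every $(4n+1,\nu)$-run on $R+Z$, there is a sequence of answers such that
\begin{enumerate}
\item every isolated question of a round $k<n$ receives a $\delta$-valid answer;
\item the run ends at a point $x$ with $F(x)\le F(p(c_n))+\delta$.
\end{enumerate}
\end{theorem}

\subsection{Construction of the silent network}\label{sec:construction}

The program is kept in two registers. At each step one register is locked and the other is overwritten. A reward for advancing a clock drives the computation. Two further variables act as fuses, which drop from $1$ to $0$ as $\rho$ grows. The first drops near $\rho=12$ and starts the program. The second drops near $\rho=48$ and disconnects it from $x$.

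\paragraph{Variables.}
The following nonnegative variables form a vector $w$.
\begin{itemize}
\item The \emph{inputs} are a first register $a\in\R^m$, a second register $(b,s)\in\R^{m+q}$, and their unlock signals $u_1$ and $u_2$.
\item There is one variable for each AND gate of a circuit on these inputs. A negation is the substitution $l\mapsto1-l$. The circuit computes
\[
\hat a=\tau(b,s),\qquad
\tilde b_i=b_i\wedge[\kappa(a)\equiv\kappa(b)\bmod2],\qquad
y_{ij}=\tilde b_i\wedge s_j .
\]
The gate $y_{ij}$ is present only if $e_j$ or $g_j$ uses bit $i$. For each bit $r$ of a register with unlock signal $u$, the circuit also computes $\alpha_r^0=r\wedge\neg u$ and $\alpha_r^1=\neg r\wedge\neg u$.
\item There are a clock $\theta$, a switch $\gamma$, fuses $t=(t_1,t_2)$ and targets $\pi^+,\pi^-\in\R^d$.
\end{itemize}
Define the linear maps
\[
\Pi(w)=p(a)+\sum_je_j(2y_{\cdot j}-\tilde b),\qquad
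\Gamma(w)=\sum_jg_j(2y_{\cdot j}-\tilde b).
\]

\paragraph{Convex part.}
Let $f(w)$ be the sum of the violations of the following linear constraints:
\begin{align}
&o\le l,\quad o\le l',\quad o\ge l+l'-1,\quad o\le1
&&\text{for each gate }o=l\wedge l',\label{eq:gate}\\
&\text{each input}\le\gamma,\quad\gamma\le1,\quad \pi^+=\Pi(w),\quad\pi^-=\one-\Pi(w),\label{eq:bounds}\\
&\theta\pm(a_i-\hat a_i)\le2\kappa(b)+1,\quad\theta\pm(b_i-a_i)\le2\kappa(a)
&&\text{for }1\le i\le m.\label{eq:clock}
\end{align}
The only link to $x$ is the \emph{clamp}
\[
\Cl(x,w)=\sum_{i=1}^d\Bigl[\bigl(x_i-\pi_i^+-\Omega(w)\bigr)_++\bigl(1-x_i-\pi_i^--\Omega(w)\bigr)_+\Bigr],
\qquad\Omega(w)=2(1-t_2)+2\fin(b).
\]
With large constants $K$ and $C$, put
\begin{align*}
P(x,w)={}&K^5f(w)+12K^5(1-t_1)_++48K^5(1-t_2)_+\\
&+\bigl(C+K(u_1+u_2)-K^2\theta-\Gamma(w)\bigr)_++100\Lambda\Cl(x,w),\\
L(w)={}&K^3\Bigl(u_2+\sum_r\alpha_r^0\Bigr)+K^4\gamma+K^5(t_1+t_2).
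\end{align*}

\paragraph{Selectors.}
The memory of the program lies in the slopes of \emph{selector} neurons. With a small constant $\mu$, their pre-activations are
\begin{align*}
\psi_r(w)&=K^3(\alpha_r^0-\alpha_r^1)+\mu(2r-1)\qquad\text{for each register bit }r,\\
\psi_{\rm mode}(w)&=K^3(u_2-u_1)+\mu\bigl(2\kappa(a)-2\kappa(b)-1+2\fin(b)\bigr),\\
\psi_{\rm on}(w)&=K^4(2\gamma+1-4t_1).
\end{align*}

\paragraph{Layers.}
Let $K'$ be large and $\eta$ small.
\begin{enumerate}
\item The first layer has one neuron with pre-activation $-1$ for each variable $w_i$. We write its lifted value as $k_iw_i$. Here $k_i$ is the coefficient of $w_i$ in $L$, or $\eta$ if that coefficient is zero.
\item The second layer contains the selectors. It also contains, for each $i$, a \emph{relay} with pre-activation $K'(w_i+1)$, whose lifted value we write as $K'(w_i'+1)$.
\item Let $z_j$ denote the lifted values of the selectors. The function $P(x,w')+64\sum_j(C-z_j)_+$ is a sum of $O(N)$ terms $(\chi_i)_+$ with $\chi_i$ affine. For each term, the third layer has a neuron with pre-activation $\eta\chi_i$ and output weight $1/\eta$.
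\end{enumerate}
In the forward pass $w=w'=0$. Then $\Omega=2$ and the clamp vanishes on $X$, so the output is constant on $X$. We choose the output bias to make this constant zero. This defines the silent network $Z$.

\section{Conclusion}

For bounded problems on a box, the choice of representation is enough to make H-DC globally optimal to any prescribed accuracy. One small network with zero output does this for all normalized regularizers and convex data terms within a norm bound. The number of steps is exponential in general, as it must be. It is logarithmic in the image size for local objectives at a fixed accuracy per pixel.

The silent networks of Theorems~\ref{thm:global} and~\ref{thm:local} carry out an exhaustive search, on the whole box or on small blocks, and their weights are large. We do not propose them as practical solvers. Our results also do not explain the behavior of H-DC on the unmodified networks of~\cite{lage}. Whether helpful silent neurons with moderate weights can be learned from data remains open.

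\clearpage
\appendix
\begin{center}\Large\bf Supplementary Materials\end{center}

\section{Proof of Theorem~\ref{thm:sim}}

We write $O_H(\lambda)$ for a quantity bounded in absolute value by $H^c\lambda$, where $c$ is an absolute constant that does not depend on the choices below. The constants of Section~\ref{sec:construction} are fixed in this order.
\begin{itemize}
\item $K$ and $1/\mu$ are sufficiently large fixed powers of $H$, and $\nu=\mu^2/K^3$.
\item Let $\mathcal B$ be the set of $w$ with all coordinates in $[0,2n]$. The constant $C$ bounds $|K(u_1+u_2)-K^2\theta-\Gamma(w)|$ and all $|\psi_j(w)|$ on $\mathcal B$.
\item $K'\ge K^5$ exceeds by at least $1$ the $\ell_1$-Lipschitz constant of $P$ in $w$.
\item $\eta\le10^{-3}$ satisfies $64\eta(\|w\|_1+\sum_i|\chi_i|)\le\nu$ whenever $x\in X$, $w=w'\in\mathcal B$ and all selectors have lifted value $C$.
\end{itemize}
All of them can be taken to be powers of two between $H^{-O(1)}$ and $H^{O(1)}$. This gives the bounds on the weights and on $\nu$.

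\paragraph{1. The hidden variables of $R$ follow the forward pass.}
In this part $E$, $z$ and $S$ refer to $D$ and $R$ alone. Consider a step at a level $\rho\ge4$. The function
\[
B_j(\lambda)=\sigma_j(\lambda)-\sigma_j(\bar\phi_j)-\xi_j(\lambda-\bar\phi_j)
\]
is nonnegative, is $2$-Lipschitz and vanishes at $\bar\phi_j$. We have $E=D+V^\top z+V_0+\rho S+\rho\sum_jB_j(\phi_j)$. Define
\[
M(x)=E(x,z(x))=F(x)+\rho\sum_jB_j(\phi_j(x))\ \ge\ F(x).
\]
On $\mathcal C$,
\[
\|z-z(x)\|_1\le S+\|\phi-\phi(x)\|_1\le S+\tfrac18\|z-z(x)\|_1 .
\]
Hence $\|z-z(x)\|_1\le\frac87S$ and $\|\phi-\phi(x)\|_1\le\frac17S$, so
\begin{equation}\label{eq:slave}
E(x,z)\ge M(x)+\bigl(\rho-\tfrac27\rho-\tfrac87\bigr)S\ge M(x)+\tfrac37\rho S .
\end{equation}
Thus $M=\min_zE$ is convex. The network $Z$ does not use the hidden variables of $R$. Therefore a step on $R+Z$ with error $\nu_i$ returns a point with
\begin{equation}\label{eq:slack}
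\tfrac37\rho S\le\nu_i .
\end{equation}
The contribution of $Z$ to~\eqref{eq:sub} is its output bias plus nonnegative terms, so the subproblem is bounded from below.

In the same way, $\|z(x)-z(x')\|_1\le\|\phi(x)-\phi(x')\|_1\le\frac87\Lambda\|x-x'\|_1$. So $F$ is $3\Lambda$-Lipschitz and $M$ is $3\rho\Lambda$-Lipschitz. If the step starts from a feasible point with slack $\bar S$, then for $p\in X$
\begin{equation}\label{eq:touch}
(M-F)(p)\le2\rho\|\phi(p)-\bar\phi\|_1\le\tfrac{16}7\rho\Lambda\|p-\bar x\|_1+\tfrac27\rho\bar S .
\end{equation}
Finally, $\Delta_e^2(B_j\circ\phi_j)=\Delta_e^2z_j-\xi_j\Delta_e^2\phi_j$ and $\Delta_e^2\phi=W\Delta_e^2z$. Since $M-F\ge0$, it follows that whenever $p\pm e\in X$,
\begin{equation}\label{eq:side}
(M-F)(p\pm e)\le2(M-F)(p)+\tfrac98\rho\,\omega(p,e),\qquad|\Delta_e^2F(p)|\le\omega(p,e).
\end{equation}

\paragraph{2. Reduction to the variables $w$.}
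In parts 2 to 6 we consider steps that start from a feasible point and have $4\le\rho\le64$. For a ReLU, $\sigma(\bar\phi)+\xi(\phi-\bar\phi)=\xi\phi$. The first-layer neurons of $Z$ have slope $0$ and the relays have slope $1$. Feasibility gives $w'\ge w\ge0$. Apart from the output bias, $Z$ contributes to~\eqref{eq:sub} the amount
\begin{equation}\label{eq:Zpart}
\rho\sum_ik_iw_i+\rho K'\|w'-w\|_1+\rho\sum_{\text{selectors}}\bigl(z_j-\xi_j\psi_j(w)\bigr)
+\sum_{\text{layer 3}}\Bigl(\frac{z_i}\eta+\rho(z_i-\xi_i\eta\chi_i)\Bigr).
\end{equation}
Each term of the last sum is at least $(\chi_i)_+$. Also $\rho z_j+64(C-z_j)_+\ge\rho C$. By the choice of $K'$, \eqref{eq:Zpart} is at least
\[
P(x,w)+\rho L(w)+\rho\sum_{\text{selectors}}\bigl(C-\xi_j\psi_j(w)\bigr)+\|w'-w\|_1 .
\]
For $w\in\mathcal B$, this bound is attained up to $\nu$ at the feasible point with $w'=w$, $z_j=C$ and $z_i=\eta(\chi_i)_+$. We now drop the positive part from the term of $P$ that contains $C$. This can only lower $P$, and it changes nothing on $\mathcal B$.

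Call the first register \emph{locked} if $\xi_{\rm mode}=1$, and the second one locked otherwise. Write $u_{\rm lock}$ for the unlock signal of the locked register. Put $\gamma_0=\gamma$ and $\gamma_1=1-\gamma$. After adding $M$ and discarding a constant, we obtain the reduced objective
\[
J(x,w)=M(x)+\Phi(w)+\Psi(t)+G(x,w),
\]
where
\begin{align*}
\Phi(w)&=K^5f(w)+\rho K^4\gamma_{\xi_{\rm on}}+\rho K^3f_1(w)-K^2\theta+K(u_1+u_2),
\qquad f_1(w)=u_{\rm lock}+\sum_r\alpha_r^{\xi_r},\\
\Psi(t)&=K^5\bigl(\rho t_1+12(1-t_1)_++\rho t_2+48(1-t_2)_+\bigr)+4\rho K^4\xi_{\rm on}t_1,\\
G(x,w)&=100\Lambda\Cl(x,w)-\Gamma(w)
-\rho\mu\Bigl[\sum_r\xi_r(2r-1)+\xi_{\rm mode}\bigl(2\kappa(a)-2\kappa(b)-1+2\fin(b)\bigr)\Bigr].
\end{align*}
Together with~\eqref{eq:slave}, this shows that the point returned by the step satisfies
\begin{equation}\label{eq:reduced}
J(x,w)+\|w'-w\|_1\le J(x^\circ,w^\circ)+2\nu\qquad\text{for all }x^\circ\in X,\ w^\circ\in\mathcal B .
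\end{equation}

\paragraph{3. Stages and ideal points.}
Fix an answer sequence and the corresponding states. A step belongs to a \emph{stage} if its selector slopes are as in the left half of the following table.
\begin{center}\small
\begin{tabular}{l cccc c ccccccc}
\toprule
&\multicolumn{4}{c}{slopes}&&\multicolumn{7}{c}{ideal values}\\
stage&on&mode&register 1&register 2&&$a$&$b$&$s$&$u_1$&$u_2$&$\theta$&$\gamma$\\
\midrule
reset&0&any&any&any&&0&0&0&0&0&0&0\\
$(k,1)$&1&0&$c_{k-1}$&$(c_{k-1},\beta_{k-1})$&&$c_k$&$c_{k-1}$&$\beta_{k-1}$&1&0&$2k-1$&1\\
$(k,2)$&1&0&$c_k$&$(c_{k-1},\beta_{k-1})$&&$c_k$&$c_{k-1}$&$\beta_{k-1}$&0&0&$2k-1$&1\\
$(k,3)$&1&1&$c_k$&$(c_{k-1},\beta_{k-1})$&&$c_k$&$c_k$&any in $[0,1]^q$&0&1&$2k$&1\\
$(k,4)$&1&1&$c_k$&$(c_k,\beta_k)$&&$c_k$&$c_k$&$\beta_k$&0&0&$2k$&1\\
\bottomrule
\end{tabular}
\end{center}
An \emph{ideal point} of the stage has the values in the right half. Each of its gates equals the minimum of its two arguments. It has $\pi^+=\Pi(w)$, $\pi^-=\one-\Pi(w)$ and any $t\in[0,1]^2$. At an ideal point,
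\begin{equation}\label{eq:position}
\Pi=\begin{cases}
0&\text{in a reset},\\
p(c_k)&\text{in stages }(k,1),(k,2),\\
p(c_k)+\sum_j(2s_j-1)e_j(c_k)&\text{in stages }(k,3),(k,4).
\end{cases}
\end{equation}
In the last case $\Gamma=\sum_j(2s_j-1)g_j(c_k)$. So $\Pi\in X$, and ideal points lie in $\mathcal B$. They satisfy \eqref{eq:gate}--\eqref{eq:clock}, and outside resets they have $f_1=0$. In particular, $\Phi$ is constant on the ideal points of a stage.

Given $w\ge0$, we choose an ideal point $w^*$ as follows. In stage $(k,3)$ let $s_j^*=\min(s_j,1)$. Let $t_1^*=1$ if $\rho\le8$, $t_1^*=0$ if $\rho\ge16$, and $t_2^*=1$ if $\rho\le32$. In the remaining cases let $t_i^*=\min(t_i,1)$. Let $\dev(w)$ be the largest difference between $w$ and $w^*$ over all variables except $\theta$ and the gates of $\tau$.

\begin{lemma}\label{lem:sharp}
In every stage, $J(x,w)\ge J(x,w^*)+\dev(w)$ for all $x\in X$ and $w\ge0$.
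\end{lemma}

\begin{proof}
We write $f=f(w)$. Suppose that the arguments of a gate are within $\lambda$ of numbers in $[0,1]$, at least one of which is $0$ or $1$. By~\eqref{eq:gate} and nonnegativity, the gate is within $2\lambda+f$ of their minimum. So errors grow only by a factor $O_H(1)$ through gates with a Boolean ideal argument. Every gate has such an argument, except possibly the gates of $\tau$ in stage $(k,3)$.

We claim that there is $\zeta_*\ge0$ such that
\begin{equation}\label{eq:claim}
\Phi(w)-\Phi(w^*)\ge K\zeta_*,\qquad\dev(w)\le O_H(\zeta_*)+\|t-t^*\|_1 .
\end{equation}

In a reset, take $\zeta_*=f+\gamma$. All inputs are at most $\zeta_*$ by~\eqref{eq:bounds}. Hence the gates, $\pi^\pm$ and, by~\eqref{eq:clock}, $\theta$ are within $O_H(\zeta_*)$ of their ideal values. Therefore $\Phi(w)-\Phi(w^*)\ge K^4\zeta_*-O_H(K^3\zeta_*)$, which gives~\eqref{eq:claim}.

In the other stages, put $\zeta=f+|1-\gamma|+f_1(w)$. Since $1-\gamma\ge|1-\gamma|-2f$, the first three terms of $\Phi$ sum to at least $K^3\zeta$. They vanish at $w^*$. For a register bit $r$ with unlock signal $u$, the lower bound on $\alpha_r^{\xi_r}$ in~\eqref{eq:gate} and the bound $r\le1+f$ give
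\begin{equation}\label{eq:lock}
|r-\xi_r|\le u+\zeta .
\end{equation}
Thus the locked register is within $2\zeta$ of its ideal value. In stages $(k,1)$ and $(k,2)$ it follows that $\|\hat a-c_k\|_\infty=O_H(\zeta)$.

Let $\zeta'=\|a-c_k\|_\infty$ in these two stages, and $\zeta'=\|b-c_k\|_\infty$ in stages $(k,3)$ and $(k,4)$. The first, respectively the second, constraint in~\eqref{eq:clock} gives
\[
\theta\le\theta^*-\zeta'+O_H(\zeta).
\]
Now let $u$ be the unlock signal of the register that is not locked. In stages $(k,1)$ and $(k,3)$, some state bit has an ideal value different from its slope, because $c_k\ne c_{k-1}$. Then \eqref{eq:lock} gives $u\ge1-\zeta-\zeta'$, while $u^*=1$. In stages $(k,2)$ and $(k,4)$ we have $u\ge0=u^*$. In all four stages, $u-u^*\ge|u-u^*|-2(\zeta+\zeta')$. Consequently,
\[
\Phi(w)-\Phi(w^*)\ge K^3\zeta+K^2\bigl(\zeta'-O_H(\zeta)\bigr)+K\bigl(|u-u^*|-2\zeta-2\zeta'\bigr)\ge K\zeta_*,
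\]
where $\zeta_*=\zeta+\zeta'+|u-u^*|$. In stage $(k,3)$ we have $|s_j-s_j^*|\le f$, and in stage $(k,4)$ we have $|s_j-s_j^*|\le\zeta_*$ by~\eqref{eq:lock}. So all inputs are within $2\zeta_*$ of their ideal values. The gates outside $\tau$ and the targets $\pi^\pm$ are then within $O_H(\zeta_*)$ of theirs. This proves~\eqref{eq:claim}.

The slopes of the piecewise linear function $\Psi$ give
\begin{equation}\label{eq:fuse}
\Psi(t)-\Psi(t^*)\ge K^5\|t-t^*\|_1 .
\end{equation}
Finally, $G(x,w)-G(x,w^*)=O_H(\dev(w))$. The lemma follows from \eqref{eq:claim} and~\eqref{eq:fuse} because $K$ is large.
\end{proof}

\paragraph{4. One step advances one stage.}
Combine Lemma~\ref{lem:sharp} with~\eqref{eq:reduced}. A step that belongs to a stage returns a point with
\begin{equation}\label{eq:step}
\dev(w)\le2\nu,\qquad\|w'-w\|_1\le2\nu,\qquad J(x,w^*)\le J(x^\circ,w^\circ)+2\nu
\end{equation}
for all $x^\circ\in X$ and all ideal points $w^\circ$ of the stage. In particular, $\psi_r$ and $\psi_{\rm mode}$ differ from their values at $w^*$ by $O_H(K^3\nu)=O_H(\mu^2)$, which is less than $\mu$.

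At $w^*$, the value of $\psi_r$ is $\mu(2r-1)$ or $(K^3+\mu)(2r-1)$. So each bit with a Boolean ideal value receives that value as its next slope. After stage $(k,3)$, we \emph{define} the answer $\beta_{k,j}$ to be the next slope of the bit $s_j$. Then
\begin{equation}\label{eq:read}
\beta_{k,j}=1\ \Longrightarrow\ 2s_j^*-1\ge-O_H(\mu),\qquad
\beta_{k,j}=0\ \Longrightarrow\ 2s_j^*-1\le O_H(\mu).
\end{equation}
In the five rows of the table, $\psi_{\rm mode}(w^*)$ equals, in order,
\[
-\mu,\qquad-K^3+\mu,\qquad\mu,\qquad K^3\pm\mu,\qquad\mu\,(2\fin(c_k)-1).
\]
Hence the next step is a reset if its slope $\xi_{\rm on}$ is $0$. Otherwise it belongs to the next stage in the sequence
\begin{equation}\label{eq:sequence}
\text{reset},\ (1,1),\ (1,2),\ (1,3),\ (1,4),\ (2,1),\ \dots,\ (n,3),\ (n,4),\ (n,4),\ \dots
\end{equation}
If the current level is at least $16$, then $t_1\le2\nu$. So $\psi_{\rm on}>0$, and the next step is not a reset.

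\paragraph{5. The program starts from any initialization.}
The schedule contains a level in $[4,8]$ and a level in $[16,32]$. Consider the second step at a level in $[4,8]$. It starts from a feasible point, but its selector slopes may be arbitrary.

Apply~\eqref{eq:reduced} with $x^\circ=x$, taking for $w^\circ$ the ideal point of a reset with $t=(1,1)$. There $\Phi+G=O_H(K^4)$. By \eqref{eq:gate}--\eqref{eq:clock}, every variable of $w$ other than $t$ is $O_H(1+f(w))$. Since the clamp is nonnegative,
\[
\Phi(w)+G(x,w)\ge K^5f(w)-O_H(K^4)(1+f(w)).
\]
Inequality~\eqref{eq:fuse} holds for all slopes. Therefore $f(w)+\|t-(1,1)\|_1=O_H(1/K)\le1/10$. This gives $2\gamma+1-4t_1<0$, so the third step is a reset.

By part~4, every later step at a level at most $64$ belongs to a stage. Among these steps, the last reset occurs no later than the first step at a level of at least $16$. That level is at most $32$ and has at least $4n+1$ steps. So after the last reset the run follows~\eqref{eq:sequence}, and it reaches stage $(n,4)$ while $\rho\le32$. We use the answers produced in this final pass.

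\paragraph{6. The answers are valid.}
Suppose that $\rho\le32$ and $\fin(b^*)=0$. Then $\Cl(x,w^*)=\|x-\Pi(w^*)\|_1$. Since $M$ is $96\Lambda$-Lipschitz,
\begin{equation}\label{eq:clamp}
M(x)+100\Lambda\Cl(x,w^*)\ge M(\Pi(w^*))+\|x-\Pi(w^*)\|_1 .
\end{equation}
By~\eqref{eq:step}, $\|x-\Pi(w^*)\|_1\le2\nu$. Write $p=p(c_k)$. By~\eqref{eq:position}, stage $(k,2)$ returns $x$ within $2\nu$ of $p$. By \eqref{eq:slack} and~\eqref{eq:touch}, the function $M$ of stage $(k,3)$ therefore satisfies
\begin{equation}\label{eq:anchor}
(M-F)(p)=O_H(\nu)\qquad(1\le k\le n).
\end{equation}

Let $k<n$ and let question $j$ be isolated. Write $e=e_j(c_k)$, $g=g_j(c_k)$, $\omega=\omega(p,e)$ and
\[
\varphi(\lambda)=M(p+\lambda e)-g\lambda,\qquad-1\le\lambda\le1 .
\]
The function $M$ is a sum of the terms of $D$ and of functions of single pre-activations $\phi_i(x)$. By isolation, on the ideal points of stage $(k,3)$, the quantity $M(\Pi)-\Gamma$ equals $\varphi(2s_j-1)$ plus a function of the other $s_{j'}$.

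Use \eqref{eq:step} and~\eqref{eq:clamp}, with $w^\circ$ obtained from $w^*$ by varying $s_j$ and with $x^\circ=\Pi(w^\circ)$. The last term of $G$ changes by at most $2\rho\mu$. So $\lambda^*=2s_j^*-1$ minimizes $\varphi$ up to $O_H(\mu)$. Moreover, $\varphi$ is convex and $O_H(1)$-Lipschitz.

If the answer is $1$, then $\lambda^*\ge-O_H(\mu)$ by~\eqref{eq:read}. Hence $\varphi(0)\le\varphi(-1)+O_H(\mu)$, by convexity if $\lambda^*\ge0$ and by the Lipschitz bound otherwise. Using $M\ge F$, \eqref{eq:side}, \eqref{eq:anchor} and $\rho\le32$, we get
\[
F(p)-F(p-e)\le g+36\,\omega+O_H(\mu).
\]
Adding $\Delta_e^2F(p)\le\omega$ gives the first line of~\eqref{eq:valid}, because $\mu$ is small.

If the answer is $0$, then likewise $\varphi(0)\le\varphi(1)+O_H(\mu)$. This gives $F(p+e)-F(p)\ge g-36\,\omega-O_H(\mu)$, which implies the second line.

\paragraph{7. The program releases the solution.}
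In stage $(n,3)$ we have $\fin(b^*)=1$, so $\Cl(\cdot,w^*)=0$ on $X$. By \eqref{eq:step} and~\eqref{eq:anchor}, this step returns $x$ with
\begin{equation}\label{eq:release}
F(x)\le M(x)\le M(p(c_n))+2\nu\le F(p(c_n))+O_H(\nu).
\end{equation}
We claim that this iterate and all later ones satisfy $\Omega(w')>1$. Since $w'\ge0$, the clamp neurons then have negative pre-activations for every $x\in X$. In particular, their slopes in the next step are $0$.

At levels up to $64$, the stage is $(n,3)$ or $(n,4)$, and \eqref{eq:step} gives $\Omega(w')\ge2-12\nu$. At higher levels we use induction, so the clamp slopes are $0$. Modify the returned point by setting $t_2=t_2'=0$. Also raise the lifted value of the neuron for $48K^5(1-t_2')_+$ by the increase $48K^5\eta t_2'$ of its pre-activation. The clamp pre-activations decrease, and no other neuron uses $t_2$ or $t_2'$. So the new point is feasible. By~\eqref{eq:Zpart} and $K'\ge K^5$, its objective is smaller by at least
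\[
K^5t_2'\bigl(\rho-48(1+\rho\eta)\bigr)\ge t_2' .
\]
Hence $t_2'\le\nu$ and $\Omega(w')\ge2-2\nu$. This proves the claim.

Consider any step $i$ after stage $(n,3)$, at level $\rho$. By the claim, the returned hidden variables of $Z$ remain feasible, at the same cost, when $x$ is replaced by any point of $X$. So the new iterate $x^i$ minimizes $M$ up to $\nu_i$. Let $S^{i-1}$ be the slack of $R$ at the previous iterate, whose level is at least $\rho/2$. By \eqref{eq:touch} and~\eqref{eq:slack},
\[
F(x^i)\le M(x^{i-1})+\nu_i\le F(x^{i-1})+\tfrac27\rho S^{i-1}+\nu_i\le F(x^{i-1})+\tfrac43\nu_{i-1}+\nu_i .
\]
Thus $F$ increases by at most $3\nu$ during the rest of the run. With~\eqref{eq:release}, the final point satisfies $F(x)\le F(p(c_n))+\delta$. \qed

\section{Proofs of Theorems~\ref{thm:global}--\ref{thm:complete}}

\paragraph{1. Measuring differences of $F$.}
A single answer can be inaccurate where the network has a kink. The next lemma bounds the total inaccuracy along a line, whatever the number of kinks.

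\begin{lemma}\label{lem:line}
For a $\Lambda$-bounded problem, let $p_i=p_0+ie\in X$ for $0\le i\le I$. Then $\sum_{i=1}^{I-1}\omega(p_i,e)\le6\Lambda\|e\|_1$.
\end{lemma}

\begin{proof}
The second differences of $D$ telescope, so they sum to at most $2\Lambda\|e\|_1$. The subgradient inequality for $\sigma_j$ at $\phi_j(p_i)$ gives $\Delta_e^2z_j\ge-|\Delta_e^2\phi_j|$. Hence $|\Delta_e^2z_j|\le\Delta_e^2z_j+2|\Delta_e^2\phi_j|$. Summing over $j$ and using $\Delta_e^2\phi=W\Delta_e^2z$, we obtain
\[
\|\Delta_e^2z\|_1\le\Delta_e^2(\one^\top z)+\tfrac14\|\Delta_e^2z\|_1 .
\]
The second differences of $\one^\top z$ sum to at most $\frac{16}7\Lambda\|e\|_1$. The lemma follows from $2+\frac43\cdot\frac{16}7\le6$.
\end{proof}

Let $h\le1/4$ be a power of two, let $\delta=h^2$, and let $e$ be $h$ times a coordinate vector. The increment $F(p+e)-F(p)$ lies in $[-3\Lambda h,3\Lambda h]$. A controller can estimate it by bisection on $g$, starting from a dyadic interval that contains this range. Answer $1$ replaces the upper end by $g$, and answer $0$ replaces the lower end.

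By~\eqref{eq:valid}, the increment stays within $40\,\omega(p,e)+\delta$ of the current interval. After $O(\log(\Lambda/h))$ rounds, the controller knows it up to an error
\begin{equation}\label{eq:bisect}
40\,\omega(p,e)+2h^2 .
\end{equation}

\paragraph{2. Proof of Theorem~\ref{thm:global}.}
Let $h$ be the largest power of two with $h\le\varepsilon/(500\Lambda d)$. The controller enumerates the points $p$ of the grid $\{h,2h,\dots,1-h\}^d$. For each $p$ it walks from $h\one$ to $p$ in steps of length $h$, one coordinate after another, and adds up the estimated increments.

The walk lies on $d$ lines, with at most $1/h$ steps on each. By Lemma~\ref{lem:line} and~\eqref{eq:bisect}, it estimates $F(p)-F(h\one)$ up to
\[
d\,(240\Lambda h+2h)\le242\Lambda dh .
\]
The controller outputs the grid point with the smallest estimate. Every point of $X$ is within $\ell_1$ distance $dh$ of the grid, and $F$ is $3\Lambda$-Lipschitz. So the output has value at most
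\begin{equation}\label{eq:search}
\min_XF+487\Lambda dh .
\end{equation}
Theorem~\ref{thm:sim} adds $\delta=h^2$, and the total error is at most $\varepsilon$.

The state consists of three grid points (target, current and best), $d$ bits marking the direction, a constant number of dyadic numbers with $O(\log\Theta)$ bits, and the counter. A round performs additions, comparisons and conditional copies, which need $O(d\log\Theta)$ gates. We pad with idle rounds, in which $e=0$, to a fixed number $n=\Theta^{O(d)}$ of rounds. Thus $N=O(d\log\Theta)$, and we can take $H=\Theta^{O(d)}$. \qed

\paragraph{3. Proof of Theorem~\ref{thm:local}.}
Let $k=\lceil12\ell\Lambda/\varepsilon\rceil$, and let $h$ be the largest power of two with $h\le\varepsilon/(1000\Lambda)$. Divide the rows into consecutive groups of $k$, and fix to $0$ the last $\ell$ rows of each complete group. Do the same with the columns. This fixes at most $2\ell d/k$ pixels, so it raises the minimum by at most $6\ell\Lambda d/k\le\varepsilon d/2$.

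The other pixels form blocks of at most $k^2$ pixels, and no $\ell\times\ell$ window meets two blocks. With the fixed pixels at $0$, the objective is therefore a sum of functions of single blocks.

Run the search of part~2, with this $h$, on all blocks in parallel. Each block asks one question per round, and all questions are isolated. If $e$ is supported in one block, then $F(p+e)-F(p)$ and $\omega(p,e)$ do not depend on the other blocks. Hence the argument for~\eqref{eq:search} applies to each block separately. The total error is at most
\[
\varepsilon d/2+487\Lambda dh+h^2\le\varepsilon d .
\]
The controller has size $O(d\log(\ell\Lambda/\varepsilon))$. Its depth and the logarithm of its number of rounds are both $O(k^2\log(1/h))$. Choose $T=\exp(O(k^2\log(1/h)))$ large enough. Then $T\ge4n+1$ and $H\le(dT)^{O(1)}$, and Theorem~\ref{thm:sim} applies. \qed

\paragraph{4. Proof of Theorem~\ref{thm:complete}.}
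For part~1, all the problems are $\Lambda$-bounded with $\Lambda=2^{k^{O(1)}}$. The activation patterns of $R$ cut $X$ into finitely many polytopes, each described by inequalities of encoding length $k^{O(1)}$. One of them has nonempty interior. It contains a cube with dyadic center $p_0$ and dyadic half-side $2h_0$, both of encoding length $k^{O(1)}$~\cite[Chapter~3]{gls}. On this cube $z(x)$ is affine.

Write $D(x)=\frac12x^\top Ax+a_0^\top x$ with $A$ symmetric, and let $\one_i$ be the $i$th coordinate vector. Let $p$ be $p_0$ or one of the points $p_0+h_0\one_j$, and let $h\le h_0$. Then $\omega(p,h\one_i)=h^2A_{ii}$, and
\[
F(p+h\one_i)-F(p)=h\,\partial_iD(p)+\tfrac12h^2A_{ii}+\bigl(R(p+h\one_i)-R(p)\bigr).
\]
The last term is known. By~\eqref{eq:bisect}, the controller obtains $\nabla D$ at these $d+1$ points with error $2^{O(k)}h$ in each entry. It thus obtains $A$ and $a_0$ with error $2^{O(k)}h/h_0$ in each entry.

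For a suitable $h=2^{-k^{O(1)}}$, this error is less than $2^{-2k-1}$. The coefficients have denominators at most $2^k$, so continued fractions recover them exactly in polynomial time~\cite[Section~5.1]{gls}. The controller now evaluates the given circuit. It outputs $x_D$, clipped to $X$ and rounded to $k^{O(1)}$ binary digits.

The size and the number of rounds of this controller are $k^{O(1)}$, and $H=2^{k^{O(1)}}$. The rounding error in $F$ and $\delta=h^2$ can each be made smaller than $2^{-k-1}$. Theorem~\ref{thm:sim} gives part~1.

For part~2, each subproblem is a convex quadratic program. It depends on the previous iterate only through slopes in $\{0,1\}$, so its encoding length is $k^{O(1)}$ at every step. Such a program, if feasible and bounded from below, has a rational minimizer that can be computed in polynomial time~\cite{ktk}. \qed

\section{Proof of Proposition~\ref{prop:limits}}

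\paragraph{1. Continuation is needed.}
Let $x_0$ be a local minimizer, and start the step from $(x_0,z(x_0))$. The function $E$ majorizes the lifted objective, so exactness gives $E(x,z)\ge F(x)$ on $\mathcal C$. Equality holds at $(x_0,z(x_0))$. This point is therefore a local minimizer of $E$ on $\mathcal C$, and a global one by convexity.

\paragraph{2. Exponentially many steps are needed.}
For $v\in\{0,1\}^d$, let $X_v=\{x\in X:\|x-v\|_1<\frac12\}$. These corners are disjoint and relatively open. Each function $\|x-v\|_1$ is affine on $X$. Hence
\[
D_*(x)=\max_{u\in\{0,1\}^d}\bigl(\tfrac12-\|x-u\|_1\bigr)_+,\qquad
D_v(x)=\max_{u\in\{0,1\}^d\setminus\{v\}}\bigl(\tfrac12-\|x-u\|_1\bigr)_+
\]
are convex and $1$-Lipschitz, and they agree outside $X_v$. Since $R(x)=\min_u\|x-u\|_1-d/2$, the function $D_v+R$ equals $-d/2$ at $v$. It is at least $-d/2+\frac12$ outside $X_v$.

Take a sequence of exact steps for $D_*$. Each step minimizes $D_*(x)+Q(x,z)$ over $\mathcal C$, where the convex function $Q$ is determined by the previous iterate, the slopes and the level. Let $E_*$ be the optimal value. On the convex set $\{(x,z)\in\mathcal C:Q<E_*\}$ we have $D_*>0$. By connectedness, its projection to $x$ lies in a single corner.

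For every other $v$, we have $Q\ge E_*$ whenever $x\in X_v$. So the returned point lies outside $X_v$, and it also minimizes $D_v+Q$. Each step therefore excludes at most one $v$. With fewer than $2^d$ steps, some $v$ remains. For this $v$, the same sequence consists of exact steps for $D_v$ and ends outside $X_v$.

\paragraph{3. Positive error is needed.}
Let $p=(\frac12,\frac12)$ and $y\in(0,1)^2$. On $X$, the function $D(x)+x_2$ has the unique minimizer $(y_1,0)$, with value $\frac12y_2^2$. The function $D(x)+\|x-p\|_1$ has the unique minimizer $p$, with value $\frac12\|y-p\|_2^2$. Thus $p$ is the unique global minimizer of $F$ if $y$ lies above the parabola $y_2=(y_1-\frac12)^2+\frac14$. It is not a global minimizer if $y$ lies below.

Let $Y$ be the set of $y\in(0,1)^2$ for which some sequence of exact steps ends at $x=p$. The slopes take finitely many values. The slope rule and the optimality conditions of each quadratic program are Boolean combinations of linear inequalities in $y$, the iterates and the multipliers. By Fourier--Motzkin elimination, $Y$ is defined by a Boolean combination of linear inequalities. Its boundary therefore lies in finitely many lines.

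If every sequence of exact steps ended at a global minimizer, then $Y$ would contain the region above the parabola and miss the region below. Its boundary would contain a parabolic arc, which is a contradiction. \qed

\end{document}
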